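\documentclass[letterpaper, 12pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\def\d{\partial}
\def\Tr{{\rm Tr}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\bE{{\bf E}}
\def\bra{\langle}
\def\ket{\rangle}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}

\title{\Large \bf
A First-order Derivation of the Risk-sensitive Moment Equation for Quantum Stochastic Systems with Lur'e Type Hamiltonians
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\onecolumn
\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper revisits the partial differential equation of Vladimirov and Petersen for the expected exponential of a positive definite quadratic form in the variables of an open quantum system. The variables satisfy nonsingular canonical commutation relations and are linearly coupled to vacuum fields, and the Hamiltonian is quadratic up to Lur'e type perturbations. We give a short proof of the equation under the assumptions of the original, which include the convention that the exponential series can be differentiated and averaged termwise. Once the Lindblad generator is written in terms of single commutators, the first-order Duhamel formula yields the whole Ito correction, so that no noncommutative stochastic exponential is needed. Separately, we justify the convention, starting from the master equation for bounded finite-energy observables, when the moment is locally bounded and the perturbations are polynomial. For perturbations with polynomially bounded derivatives, this is done under a convergence condition on the perturbation term.
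\end{abstract}

\section{Introduction}\label{sec:intro}

An open quantum system, such as an optical cavity illuminated by travelling fields, has noncommuting dynamic variables which are subject to noise from the environment. In the Markovian regime, these variables obey the quantum stochastic differential equations (QSDEs) of Hudson and Parthasarathy \cite{HP_1984,P_1992}, whose drift is given by a Lindblad generator \cite{L_1976}. The QSDEs are linear if the variables satisfy canonical commutation relations (CCRs), the Hamiltonian is quadratic and the coupling to the fields is linear. Robustness of such models to nonquadratic terms in the Hamiltonian has been studied through second moments \cite{PUJ_2012} in the framework of quantum dissipativity \cite{JG_2010}. Vladimirov and Petersen \cite{VP_2012} replaced the second moments with a risk-sensitive moment (RSM), which is the expected exponential of a positive definite quadratic form of the variables. Their main result \cite[Theorem 2]{VP_2012} is a partial differential equation (PDE) for the RSM as a function of time and of the matrix of the form.

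The proof in \cite{VP_2012}, which is the only one known to us, rests on a noncommutative Doleans-Dade formula. That formula is obtained by computing the Ito differentials of all powers of a quantum process and resumming a double and a triple operator series with the help of Beta integrals. It involves the second derivative of the operator exponential, and a second differential also appears in the general functional Ito formula of \cite{VS_2000}. Subsequent work has dealt with exponential moments of time integrals \cite{VPJ_2017}, or has bypassed the dynamics of the RSM by using a randomised representation \cite{V_2022}.

In the present paper, we obtain the same PDE from the first derivative of the exponential alone. The generator is the sum of a commutator and of commutators multiplied on the right by the coupling operators. Commutators obey an exact chain rule, so that the only correction comes from moving the coupling operators through an exponential. For linear coupling, this is a multiplication by a matrix. The resulting two-line computation (Lemma~\ref{lem:chain}) replaces the stochastic exponential of \cite[Section IV]{VP_2012} together with the evaluation of its iterated integral in \cite[Section VI]{VP_2012}.

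The other ingredients are standard, and we prove them as well. The first-order Duhamel formula can be found in \cite{S_1964,W_1967}. Its commutator version is Kubo's identity \cite{K_1957}, variants of which underlie the gradient flow description of Lindblad equations \cite{CM_2017,MM_2017}. Conjugation of canonical variables by the exponential of a quadratic form is used in \cite{W_1967,VP_2012} and, for thermal states of master equations, in \cite{NK_2024}.

We keep the notation and assumptions of \cite{VP_2012}, including a nonsingular CCR matrix and the termwise differentiation and averaging of the exponential series. The latter is tacit there and is made explicit in Section~\ref{sec:RSM}. The proof is completed in Section~\ref{sec:dyn}. Section~\ref{sec:lim}, which has no counterpart in \cite{VP_2012} and is not used in the proof, gives sufficient conditions for the termwise operations.

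\section{Quantum stochastic systems with Lur'e type Hamiltonians}\label{sec:sys}

Let $X$ be a column vector of self-adjoint operators $X_1,\ldots,X_n$ on a Hilbert space $\cH$ which satisfy, in the usual Weyl sense, the CCRs
\begin{equation}
\label{CCR}
    [X,X^{\rT}] := ([X_j,X_k])_{1\leqslant j,k\leqslant n} = i\Theta
\end{equation}
with a real antisymmetric matrix $\Theta$. The transpose of a matrix of operators leaves its entries intact, and $(\cdot)^{\dagger}$ is the transpose of the entrywise adjoint. We write $\bra K,L\ket := \sum_{j,k}\overline{K_{jk}}L_{jk}$, where $K$ is a numerical matrix and the entries of $L$ may be operators. The system is driven by an $m$-dimensional quantum Wiener process $W$ with the Ito table
$$
    \rd W\rd W^{\rT} = \Omega\rd t,
    \qquad
    \Omega = (\omega_{jk}) = V + iJ/2 \succcurlyeq 0,
$$
where $V=V^{\rT}$ and $J=-J^{\rT}$ are real. The coupling operators and the Hamiltonian are
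$$
    h := MX,
    \qquad
    H := X^{\rT}RX/2 + \sum_{k=1}^s\varphi_k(Y_k),
    \qquad
    Y_k := c_k^{\rT}X.
$$
Here, $M\in\mR^{m\times n}$, $R=R^{\rT}\in\mR^{n\times n}$, the vectors $c_k$ are the columns of $C\in\mR^{n\times s}$, and the functions $\varphi_k:\mR\to\mR$ are continuously differentiable.

A system operator $\eta$ evolves as $U^{\dagger}\eta U$, where the unitary process $U$ satisfies $U(0)=I$ and
$$
    \rd U = (\Lambda^{\dagger}\rd t - ih^{\rT}\rd W)U,
    \qquad
    \Lambda := iH - h^{\rT}\Omega h/2,
$$
with $H$ and $h$ taken at time zero \cite{HP_1984,P_1992}; see also \cite[Section 2]{VPJ_2017}. With the time arguments omitted, the Ito product rule for $U^{\dagger}\eta U$ gives
\begin{equation}
\label{cG}
    \rd\eta = \cG(\eta)\rd t - i[\eta,h^{\rT}]\rd W,
    \qquad
    \cG(\eta) := \Lambda\eta + \eta\Lambda^{\dagger} + \sum_{j,k=1}^m\omega_{jk}h_j\eta h_k.
\end{equation}
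The generator $\cG$ is the superoperator $i[H,\cdot]+{\mathcal L}$ of \cite{VP_2012}. The expectation $\bE$ is taken over the product of an initial system state and the vacuum state of the fields. The noise term then has zero mean, which leaves the master equation
\begin{equation}
\label{master}
    \d_t\bE\eta = \bE\cG(\eta).
\end{equation}
Since $\Lambda^{\dagger} = -\Lambda - h^{\rT}\Omega h$, the generator can be rearranged so that its argument enters only through single commutators:
\begin{equation}
\label{first}
    \cG(\eta) = [\Lambda,\eta] + [h,\eta]^{\rT}\Omega h.
\end{equation}
We first use this form to compute $\cG$ on linear and quadratic functions of $X$. Put
$$
    B := \Theta M^{\rT},
    \qquad
    A := \Theta R + BJM/2,
    \qquad
    Z := (\varphi_k'(Y_k))_{1\leqslant k\leqslant s}.
$$

\begin{lem}
\label{lem:F}
The generator, applied entrywise, satisfies
\begin{equation}
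\label{F}
    \cG(X) = F := AX + \Theta CZ,
    \qquad
    \cG(XX^{\rT}) = FX^{\rT} + XF^{\rT} + B\Omega B^{\rT}.
\end{equation}
\end{lem}
\begin{proof}
The CCRs give $[X,h^{\rT}] = iB$ and $i[H,X] = \Theta(RX+CZ)$. For $\eta=X$, the two terms in (\ref{first}) are therefore $\Theta(RX+CZ)+iBVh$ and $-iB\Omega h$, and their sum is $F$. The Leibniz rule for the commutators in (\ref{first}) gives
$
    \cG(\eta\zeta) = \cG(\eta)\zeta + \eta\cG(\zeta) + [h,\eta]^{\rT}\Omega[\zeta,h]
$,
which implies the second equality.
\end{proof}

In particular, $\rd X = F\rd t + B\rd W$, so that the system is the one considered in \cite[Theorem 2]{VP_2012}.

\section{Risk-sensitive moments and conventions}\label{sec:RSM}

For a real symmetric matrix $\Pi$ of order $n$, the RSM is
$$
    \Xi(t,\Pi) := \bE\re^{\xi},
    \qquad
    \xi := X^{\rT}\Pi X/2,
$$
and $\d_{\Pi}$ denotes the gradient on the space of real symmetric matrices. As in \cite{VP_2012}, we assume from now on that
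\begin{equation}
\label{good}
    \det\Theta\ne 0,
    \qquad
    \Pi\succ 0.
\end{equation}
The operators involved are unbounded, and we specify two points which are left implicit in \cite{VP_2012}.

The first concerns domains. By (\ref{good}), a linear change of variables turns $\xi$ into a sum of $n/2$ independent harmonic oscillator Hamiltonians with positive frequencies, and the $X_j$ are linear combinations of their ladder operators. The span $\cH_0$ of the eigenvectors of $\xi$ is thus dense and invariant under the $X_j$ and under $\re^{\lambda\xi}$, $\lambda\in\mR$. All operator identities are read as equalities of matrix elements between vectors from $\cH_0$. None of our products contains more than one factor $\varphi_k(Y_k)$ or $Z_k$, so we only need these operators to be defined on $\cH_0$. This holds, for example, if the $\varphi_k'$ grow at most exponentially. The derivative $\d_{\Pi}\re^{\xi}$ means the series $\sum_{k\geqslant 1}\d_{\Pi}(\xi^k)/k!$, whose matrix elements are summed in Lemma~\ref{lem:exp} below.

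The second concerns averaging. The proofs of Lemma 2, Theorem 1 and Lemma 5 in \cite{VP_2012} take the expectations involved to be finite, and they differentiate and average the series $\re^{\xi} = \sum_{k\geqslant 0}\xi^k/k!$ term by term. We adopt the same convention, which will be used only in the form
\begin{equation}
\label{conv}
    \d_t\Xi = \bE\cG(\re^{\xi}),
    \qquad
    \d_{\Pi}\Xi = \bE\d_{\Pi}\re^{\xi}.
\end{equation}
The first of these relations is the master equation (\ref{master}) for the polynomials $\xi^k/k!$, summed over $k$.

\section{A chain rule for the generator}\label{sec:chain}

We associate with $\xi$ the superoperators
$$
    \cE_{\lambda}(\eta) := \re^{-\lambda\xi}\eta\re^{\lambda\xi},
    \qquad
    \cD(\eta) := \re^{\xi/2}\int_{-1/2}^{1/2}\cE_{\lambda}(\eta)\rd\lambda\,\re^{\xi/2}.
$$
The map $\cE_{\lambda}$ preserves products. The map $\cD$ satisfies $\cD(I)=\re^{\xi}$ and, by the substitution $\lambda\mapsto-\lambda$, commutes with taking adjoints. The next lemma collects the known identities mentioned in the Introduction.

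\begin{lem}
\label{lem:exp}
With $K_{\lambda} := \re^{i\lambda\Theta\Pi}$, and for any operator $\eta$ defined on $\cH_0$,
\begin{align}
\label{KX}
    \cE_{\lambda}(X) & = K_{\lambda}X,\\
\label{Kubo}
    \cD([\eta,\xi]) & = [\eta,\re^{\xi}],\\
\label{DXX}
    \cD(XX^{\rT}) & = 2\d_{\Pi}\re^{\xi} + i\Theta\re^{\xi}/2.
\end{align}
\end{lem}
\begin{proof}
The CCRs give $[X,\xi] = i\Theta\Pi X$. Hence $\d_{\lambda}\cE_{\lambda}(X) = i\Theta\Pi\cE_{\lambda}(X)$, which proves (\ref{KX}). Now let $\delta$ be either $[\eta,\cdot]$ or a directional derivative in $\Pi$, so that $\delta(\xi^k) = \sum_{j=0}^{k-1}\xi^j\delta(\xi)\xi^{k-1-j}$. Between eigenvectors of $\xi$ with eigenvalues $a$ and $b$, the matrix element of $\delta(\re^{\xi})$ is that of $\delta(\xi)$ multiplied by
$$
    \sum_{k\geqslant 1}\frac{a^k-b^k}{k!(a-b)}
    =
    \frac{\re^a-\re^b}{a-b}
    =
    \int_{-1/2}^{1/2}\re^{(1/2-\lambda)a+(1/2+\lambda)b}\rd\lambda,
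$$
with the quotients extended by continuity to $a=b$. Thus $\delta(\re^{\xi}) = \cD(\delta(\xi))$. This gives (\ref{Kubo}), and also (\ref{DXX}) because $XX^{\rT} = 2\d_{\Pi}\xi + i\Theta/2$ by (\ref{CCR}).
\end{proof}

If $\cG$ were a commutator, then (\ref{Kubo}) would give $\cG(\re^{\xi}) = \cD(\cG(\xi))$. The only obstacle is the right factor $h$ in (\ref{first}), whose effect is computed as follows.

\begin{lem}
\label{lem:chain}
The generator acts on the exponential of $\xi$ as
\begin{equation}
\label{chain}
    \cG(\re^{\xi}) = \cD(\cG(\xi)) + \re^{\xi/2}X^{\rT}\Gamma X\re^{\xi/2},
\end{equation}
where
\begin{equation}
\label{Gamma}
    \Gamma := i\int_{-1/2}^{1/2}K_{\lambda}^{\rT}\Pi B\Omega M(K_{\lambda}-K_{-1/2})\rd\lambda.
\end{equation}
\end{lem}
\begin{proof}
Apply (\ref{first}) to $\re^{\xi}$ and to $\xi$, and use (\ref{Kubo}). The terms with $\Lambda$ cancel, and, since $\re^{\xi/2}h = \cE_{-1/2}(h)\re^{\xi/2}$,
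\begin{align*}
    \cG(\re^{\xi}) - \cD(\cG(\xi))
    & =
    \cD([h,\xi])^{\rT}\Omega h - \cD([h,\xi]^{\rT}\Omega h)\\
    & =
    \re^{\xi/2}
    \int_{-1/2}^{1/2}
    \cE_{\lambda}([h,\xi])^{\rT}\Omega\big(\cE_{-1/2}(h)-\cE_{\lambda}(h)\big)\rd\lambda\,
    \re^{\xi/2}.
\end{align*}
Here, $[h,\xi] = iM\Theta\Pi X = -iB^{\rT}\Pi X$. By (\ref{KX}), $\cE_{\lambda}([h,\xi]) = -iB^{\rT}\Pi K_{\lambda}X$ and $\cE_{\lambda}(h) = MK_{\lambda}X$, so the integral equals $X^{\rT}\Gamma X$.
\end{proof}

The matrix (\ref{Gamma}) is the one in \cite[Eq. (56)]{VP_2012}, where it results from an integral over a simplex. The Hamiltonian cancels in the above computation and will enter only through $\cG(\xi)$.

\section{Equation for the risk-sensitive moments}\label{sec:dyn}

The coefficients of the PDE involve the linear map
$$
    \cK(P) := \int_{-1/2}^{1/2}K_{\lambda}PK_{\lambda}^{\rT}\rd\lambda
$$
on $\mC^{n\times n}$, which is invertible. Indeed, $i\Theta\Pi$ is similar to the Hermitian matrix $i\sqrt{\Pi}\Theta\sqrt{\Pi}$ and so has a basis of eigenvectors $u_j$ with real eigenvalues $a_j$. The matrices $u_ju_k^{\rT}$ then form an eigenbasis of $\cK$ with eigenvalues $\int_{-1/2}^{1/2}\re^{\lambda(a_j+a_k)}\rd\lambda>0$. Let $\cK^{-\dagger}$ be the adjoint of $\cK^{-1}$ with respect to $\bra\cdot,\cdot\ket$. Following \cite{VP_2012}, define real matrices $\Upsilon$, $\mho$, a scalar $\tau$ and matrices of operators $Q$, $T$ by
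\begin{gather}
\label{coef}
    \Upsilon + i\mho := \cK^{-\dagger}(\overline{\Gamma}),
    \qquad
    \tau := \bra BVB^{\rT},\Pi\ket/2,\\
\label{T}
    Q := \int_{-1/2}^{1/2}\cE_{\lambda}(ZX^{\rT})\rd\lambda,
    \qquad
    T := \Theta CQ - Q^{\dagger}C^{\rT}\Theta = T^{\dagger}.
\end{gather}

\begin{thm}
\label{th:main}
Suppose the system of Section~\ref{sec:sys} and the matrix $\Pi$ satisfy (\ref{good}). Then, in the sense of Section~\ref{sec:RSM},
\begin{equation}
\label{op}
    \cG(\re^{\xi})
    =
    \bra A^{\rT}\Pi+\Pi A+2\Upsilon,\d_{\Pi}\re^{\xi}\ket
    +
    (\tau+\bra\mho,\Theta\ket/2)\re^{\xi}
    +
    \bra\Pi,\re^{\xi/2}T\re^{\xi/2}\ket/2.
\end{equation}
Consequently, under the averaging convention (\ref{conv}), the RSM satisfies the PDE of \cite[Theorem 2]{VP_2012}:
\begin{equation}
\label{PDE}
    \d_t\Xi
    =
    \bra A^{\rT}\Pi+\Pi A+2\Upsilon,\d_{\Pi}\Xi\ket
    +
    (\tau+\bra\mho,\Theta\ket/2)\Xi
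    +
    \bra\Pi,\bE(\re^{\xi/2}T\re^{\xi/2})\ket/2.
\end{equation}
\end{thm}
\begin{proof}
Since $\xi = \bra\Pi,XX^{\rT}\ket/2$, it follows from (\ref{F}) that
$$
    \cG(\xi)
    =
    \tau
    + \bra A^{\rT}\Pi+\Pi A,XX^{\rT}\ket/2
    + \bra\Pi,\Theta CZX^{\rT} - XZ^{\rT}C^{\rT}\Theta\ket/2.
$$
By (\ref{T}), the map $\cD$ takes the last term to $\bra\Pi,\re^{\xi/2}T\re^{\xi/2}\ket/2$. Next, (\ref{coef}) and (\ref{KX}) give
$$
    X^{\rT}\Gamma X = \bra\overline{\Gamma},XX^{\rT}\ket = \bra\Upsilon+i\mho,\cK(XX^{\rT})\ket,
    \qquad
    \re^{\xi/2}\cK(XX^{\rT})\re^{\xi/2} = \cD(XX^{\rT}).
$$
Substituting these relations into (\ref{chain}) and using (\ref{DXX}), we obtain
$$
    \cG(\re^{\xi})
    =
    \tau\re^{\xi}
    +
    \big\bra
        (A^{\rT}\Pi+\Pi A)/2+\Upsilon+i\mho,\
        2\d_{\Pi}\re^{\xi}+i\Theta\re^{\xi}/2
    \big\ket
    +
    \bra\Pi,\re^{\xi/2}T\re^{\xi/2}\ket/2.
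$$
The left-hand side, the last term, $\re^{\xi}$ and the entries of $\d_{\Pi}\re^{\xi}$ are all Hermitian. The Hermitian part of this equality is therefore (\ref{op}), and the expectation of (\ref{op}) is (\ref{PDE}).
\end{proof}

The dissipation inequality of \cite[Theorem 3]{VP_2012} follows under the same convention and by the same argument as there. Its hypothesis is that, for some $\sigma>0$, the operator $u^*(\sigma\cK(XX^{\rT})-T)u$ is positive semi-definite for every $u\in\mC^n$. As $\Pi$ is a sum of matrices $uu^{\rT}$ with $u\in\mR^n$, the last term of (\ref{PDE}) is then at most $\sigma\bra\Pi,\bE\cD(XX^{\rT})\ket/2 = \sigma\bra\Pi,\d_{\Pi}\Xi\ket$.

\section{Sufficient conditions for termwise averaging}\label{sec:lim}

We now give conditions under which (\ref{conv}) can be proved. Let $P_r$ be the spectral projection of $\xi$ for the interval $[0,r]$, and let the $\varphi_k'$ be polynomially bounded. Then $\|\Lambda P_r\|$ grows at most polynomially in $r$, and $\cG(\eta)$ is bounded for any bounded $\eta$ of finite energy, meaning that $\eta = P_r\eta P_r$ for some $r$. For such $\eta$, both sides of (\ref{master}) involve only bounded operators. The expectation of an unbounded expression $\eta$ is understood as
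\begin{equation}
\label{lim}
    \bE\eta := \lim_{r\to+\infty}\bE(P_r\eta P_r).
\end{equation}

\begin{thm}
\label{th:lim}
Suppose (\ref{good}) holds, the $\varphi_k'$ are polynomially bounded, the master equation (\ref{master}) holds for bounded operators of finite energy, and $\Xi$ is bounded in a neighbourhood of $(t,\Pi)$. Suppose also that the limit (\ref{lim}) for the last term of (\ref{PDE}) exists uniformly in time near $t$; this condition follows from the others if the $\varphi_k$ are polynomials. Then (\ref{conv}), and hence (\ref{PDE}), hold at $(t,\Pi)$.
\end{thm}
\begin{proof}
Choose $\gamma\in(1,2)$, a constant $\kappa$ and a ball $\cB$ of positive definite matrices centred at $\Pi$ such that $\Xi(\cdot,\gamma\Pi')\leqslant\kappa$ near $t$ for all $\Pi'\in\cB$. Put $w := \re^{-\gamma\xi/2}$ and $\|\eta\|_w := \|w\eta w\|$. At these times, the reduced system state has the form $w\chi w$ with $\chi\succcurlyeq 0$ and $\Tr\chi\leqslant\kappa$. Hence, if $\|\eta\|_w$ is finite, then $\bE\eta = \Tr(\chi w\eta w)$ and $|\bE\eta|\leqslant\kappa\|\eta\|_w$. For any polynomial $p$ in noncommuting variables, (\ref{KX}) and the polynomial growth of the ladder operators show that
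\begin{equation}
\label{bdd}
    \re^{a\xi}p(X)\re^{b\xi} = p(K_{-a}X)\re^{(a+b)\xi}
    \quad\mbox{is bounded whenever}\quad
    a+b<0.
\end{equation}
For $\eta = \re^{\xi/2}p(X)\re^{\xi/2}$, the operator $\re^{\epsilon\xi}w\eta w\re^{\epsilon\xi}$ is thus bounded for small $\epsilon>0$. Since $\|(I-P_r)\re^{-\epsilon\xi}\|\leqslant\re^{-\epsilon r}$, it follows that
\begin{equation}
\label{cut}
    \|\eta-P_r\eta P_r\|_w\to 0,
    \qquad
    r\to+\infty,
\end{equation}
so that the limit (\ref{lim}) is uniform in time. This applies to $\re^{\xi}$, to $h_j\re^{\xi}h_k$, to the entries of $\d_{\Pi}\re^{\xi}$ by (\ref{DXX}), and, for polynomial $\varphi_k$, to those of $\re^{\xi/2}T\re^{\xi/2}$.

For the time derivative, put $\eta_r := P_r\re^{\xi}$. By (\ref{cG}), the difference $\cG(\eta_r)-P_r\cG(\re^{\xi})P_r$ is the sum of $(I-P_r)\Lambda\eta_r$, its adjoint, and the terms $\omega_{jk}(h_j\eta_rh_k-P_rh_j\re^{\xi}h_kP_r)$. With $1/2<a<\gamma/2$, we have
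\begin{align*}
    \|(I-P_r)\Lambda\eta_r\|_w
    & \leqslant
    \re^{-\gamma r/2}\,\|\Lambda P_r\|\,\re^{(1-\gamma/2)r}\to 0,\\
    \|h_j(\re^{\xi}-\eta_r)h_k\|_w
    & \leqslant
    \|wh_j\re^{a\xi}\|\,\re^{(1-2a)r}\,\|\re^{a\xi}h_kw\|\to 0.
\end{align*}
Together with (\ref{cut}) and (\ref{master}), this shows that $\d_t\bE\eta_r-\bE(P_r\cG(\re^{\xi})P_r)\to 0$ uniformly near $t$. The subtracted term converges uniformly by (\ref{op}), (\ref{cut}) and the assumption on the last term of (\ref{PDE}). Thus the functions $\bE\eta_r$ tend to $\Xi$ while their derivatives tend uniformly to $\bE\cG(\re^{\xi})$, which proves the first relation in (\ref{conv}).

For the derivative in $\Pi$, write $\Xi = \sum_{k\geqslant 0}\mu_k$, where $\mu_k(\Pi') := \bE((X^{\rT}\Pi'X/2)^k)/k!$ is a homogeneous polynomial of degree $k$. On $\cB$, we have $0\leqslant\mu_k\leqslant\kappa\gamma^{-k}$. Markov's inequality \cite{BE_1995} states that $\max_{[-1,1]}|f'|\leqslant k^2\max_{[-1,1]}|f|$ for polynomials $f$ of degree at most $k$. Applied along segments, it gives $\d_{\Pi}\mu_k = O(k^2\gamma^{-k})$ uniformly on a smaller ball, whence
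$$
    \d_{\Pi}\Xi = \sum_{k\geqslant 1}\bE\d_{\Pi}(\xi^k)/k!.
$$
It remains to show that $\sum_{k\geqslant 1}\d_{\Pi}(\xi^k)/k!$ converges entrywise in the norm $\|\cdot\|_w$. Each entry of $\d_{\Pi}\xi$ is a finite sum of monomials $q$ in the ladder operators, and each of these satisfies $\xi q = q(\xi+\nu)$ for some $\nu\in\mR$. The contribution of $q$ to the $k$th term is $qf_k(\xi)$, where $f_k(x) := \sum_{j=0}^{k-1}(x+\nu)^jx^{k-1-j}/k!$. For $x\geqslant 0$ and $1<b<\gamma$,
$$
    |f_k(x)|
    \leqslant
    \frac{(x+|\nu|)^{k-1}}{(k-1)!}
    \leqslant
    b^{1-k}\re^{b(x+|\nu|)}.
$$
Therefore, $\|qf_k(\xi)\|_w\leqslant b^{1-k}\re^{b|\nu|}\|wq\re^{(b-\gamma/2)\xi}\|$. The last norm is finite by (\ref{bdd}), so the series converges, and the second relation in (\ref{conv}) follows.
\end{proof}

Local boundedness of the RSM is an assumption of Theorem~\ref{th:lim}. Like \cite[Theorem 2]{VP_2012}, our results describe how the RSM evolves where it is finite and do not assert its finiteness for a given perturbation.

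\end{document}
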